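\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Continuous Sampling in an Arbitrary Orthonormal Basis:\\
Knaster's Bound for Orthonormal Frames Is Asymptotically Correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random linear samples of a sparse signal can be taken without knowing its sparsity basis. Amini and Marvasti showed that deterministic linear samples cannot do the same, although discontinuous nonlinear samples can for $1$-sparse signals. In this paper we determine, up to lower-order terms, what continuous nonlinear samples can do. We prove that every continuous map from $S^{n-1}$ to $\R^m$, or to any $m$-dimensional metric space, is constant on some $k$ orthonormal vectors once $n\ge m+30k\,m^{1-1/(7k)}$. Knaster's conjecture predicts the threshold $m+k-1$, which is necessary; equivariant topology gives a bound of order $km$. It follows that every continuous sampler with $m$ real outputs takes at most $m+o(n)$ distinct values on some orthonormal basis, while a linear sampler of rank $m$ takes at least $m$ on every basis.
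\end{abstract}

\section{Introduction}

Compressed sensing recovers a signal $x\in\R^n$ from far fewer than $n$ samples when $x$ has few nonzero coefficients in an orthonormal basis $\Psi$ \cite{CT,Donoho}. Random sampling matrices are universal: only the decoder needs to know $\Psi$ \cite{BDDW}.

Amini and Marvasti \cite{AM} asked whether a deterministic sampler, linear or not, can be universal. They showed that a linear sampler with fewer than $n$ outputs already fails on $1$-sparse signals, and that a sampler which decodes all $2$-sparse signals in all bases must be injective. For $1$-sparse signals they constructed a universal nonlinear sampler. It is discontinuous, because one of its outputs encodes the signs of all the coordinates.

This leaves the question of what nonlinearity can achieve when the samples depend continuously on the signal. Unique decoding is too much to ask: by a theorem of Hopf \cite{Hopf}, every continuous map $S^{n-1}\to\R^{n-1}$ identifies two orthogonal vectors. But the decoder might return a short list of candidates, or be right for most signals. We show that neither relaxation permits any compression, to first order.

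\begin{theorem}\label{main}
Let $k\ge2$ and $m\ge1$, and let $f$ be a continuous map from $S^{n-1}$ to a metric space of covering dimension at most $m$, for example $\R^m$. If
\begin{equation}\label{hyp}
n\ \ge\ m+30k\,m^{1-1/(7k)},
\end{equation}
then there are orthonormal vectors $x_1,\dots,x_k$ with $f(x_1)=\dots=f(x_k)$.
\end{theorem}

Theorem~\ref{main} belongs to Knaster's problem \cite{Knaster}. His conjecture was that when $n\ge m+k-1$, every continuous $f:S^{n-1}\to\R^m$ is constant on a rotated copy of any given $k$ points. It is false for general configurations; see \cite{KS,KV}. For orthonormal vectors it holds when $m=1$, by Kakutani \cite{Kakutani} and Yamabe and Yujob\^o \cite{YY}, and when $k=2$, by Hopf. For $k=3$, Yang's theorem on equilateral triangles in great circles \cite{Yang,Jelic}, applied to a smaller sphere, comes within one dimension of it.

For large $k$ and $m$, the published bounds that we know come from equivariant topology and require $n$ of order $km$. For example, $n\ge(k-1)m+k$ suffices when $k$ is a prime power \cite{Volovikov}, \cite[Theorem~1.2]{BK}. Related problems on orthonormal frames are treated in \cite{BlK}. Such bounds leave room for a compression ratio that grows with the list size. Theorem~\ref{main} shows that the threshold is $(1+o(1))m$, as Knaster's formula predicts, for every fixed $k$ and indeed for $k=o(\log m/\log\log m)$.

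The proof uses no group action. For each sample value $t$, we greedily choose several pools of vectors whose samples are close to $t$. We then thin the pools, continuously in $t$, until only $m+o(m)$ vectors remain, while keeping a fixed share of their orthonormal subsets. A degree argument gives a vector in some fiber that is orthogonal to everything remaining there. This forces the number of orthonormal subsets to grow too fast.

The degree argument is the one behind Lebesgue's covering theorem. The thinning adapts the partial-coloring walks of discrepancy theory \cite{BF,LM}, in their deterministic form with a potential function \cite{LRR}. The new point is that such a walk can be run continuously in an $m$-dimensional parameter, at the price of $m$ extra unrounded coordinates.

\section{Preliminaries}

All signals below are real and have unit norm. A sampler $f$ divides the sphere into the sampling classes $f^{-1}(t)$. We call the vectors of an orthonormal basis its \emph{spikes}; they are $1$-sparse in that basis. Every orthonormal set extends to a basis. Hence $f$ confuses $k$ spikes of some basis exactly when some class contains $k$ orthonormal vectors.

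Linear samplers give the benchmark. Let $\Phi$ be an $m\times n$ matrix of rank $m$. If orthonormal vectors $x_1,\dots,x_k$ have the same image, then the differences $x_i-x_1$, $i\ge2$, are independent vectors in $\ker\Phi$. Thus
\begin{equation}\label{linear}
n\ge m+k-1,
\end{equation}
so the coefficient of $m$ in \eqref{hyp} cannot be lowered.

It suffices to prove Theorem~\ref{main} for maps into a finite polyhedron of dimension at most $m$. Indeed, given $f$ and $\delta>0$, cover the compact set $f(S^{n-1})$ by finitely many open sets of diameter less than $\delta$, with no point in more than $m+1$ of them. Composing $f$ with a subordinate partition of unity gives a map $g$ into the nerve of this cover. On each fiber of $g$, the map $f$ varies by less than $\delta$. Apply the polyhedral case to $g$, let $\delta\to0$, and use the compactness of the set of orthonormal $k$-tuples.

The following lemma is our only use of algebraic topology.

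\begin{lemma}\label{degree}
Let $n\ge2$, let $(x_v)_{v\in V}$ be finitely many unit vectors, and let $c_v:S^{n-1}\to[0,\infty)$ be continuous. Suppose that at each point fewer than $n$ of the $c_v$ are nonzero. Then some $z\in S^{n-1}$ is orthogonal to every $x_v$ with $c_v(z)>0$.
\end{lemma}

\begin{proof}
Otherwise $h(z)=\sum_v c_v(z)\ip{z}{x_v}x_v$ satisfies $\ip{h(z)}{z}>0$ for all $z$. Then $h/|h|$ is homotopic to the identity of $S^{n-1}$, and is therefore onto. But $h(z)$ always lies in the span of fewer than $n$ of the $x_v$, and finitely many proper subspaces cannot cover the sphere.
\end{proof}

\section{Continuous Rounding of Weights}

Throughout this section, $B$ is a compact subset of a finite polyhedron of dimension at most $m$ in a Euclidean space. In particular, every subset of $B$ can be covered by $O(\varepsilon^{-m})$ balls of radius $\varepsilon$ centered in that subset.

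We need to make a family of weight vectors sparse without changing it much, as measured by a quadratic form.

\begin{lemma}\label{round}
Let $V$ be a finite set, $r\ge1$ an integer and $\lambda>0$. Let $s:B\to[0,1]^V$ be Lipschitz, with $\sum_v s_v(t)\le r$ for all $t$. Let $A(t)$ be a Lipschitz family of positive semidefinite $V\times V$ matrices, each with at most $r$ eigenvalues greater than $\lambda$. Then there is a continuous $w:B\to[0,1]^V$ such that, for every $t\in B$,
\begin{enumerate}
\item[(i)] $w(t)$ has at most $m+3r+6$ nonzero coordinates;
\item[(ii)] $(w(t)-s(t))^{T}A(t)\,(w(t)-s(t))\le5\lambda r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\eta\le1/(2r+2)$ so small that
\begin{equation}\label{eta}
\sqrt{4\lambda r}+\eta\sqrt{|V|\max_t\|A(t)\|}\le\sqrt{5\lambda r}.
\end{equation}
Let $\psi:[0,1]\to[0,1]$ be smooth and concave, with $\psi(0)=\psi(1)=0$ and $\psi=1$ on $[\eta,1-\eta]$. Write $\mathbf1$ for the all-ones vector, and put
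\[
A'(t)=\frac{A(t)}{2\lambda}+\frac{\mathbf1\mathbf1^T}{r}.
\]
We use two potentials on $[0,1]^V$:
\[
P(y)=\sum_v\psi(y_v),\qquad
Q_t(y)=\sum_v y_v(1-y_v)+(y-s(t))^TA'(t)\,(y-s(t)).
\]
The first counts the unrounded coordinates, and the second controls the error. Whenever $y$ and $y+e$ lie in the cube,
\begin{equation}\label{expand}
P(y+e)\le P(y)+\ip{\nabla P}{e},\qquad
Q_t(y+e)=Q_t(y)+\ip{\nabla Q_t}{e}-e^T(I-A')e,
\end{equation}
with the gradients taken at $y$.

Put $N=m+r+4$. Choose $\tau>0$ such that $a(1-a)<\tau$ implies $\psi(a)<1/|V|$ for $a\in[0,1]$. Put $\gamma=\tau^2/4$, and fix an integer $K>(r+1)/\gamma$. Starting from $y=s$, we update a Lipschitz map $y:B\to[0,1]^V$ a total of $K$ times.

\smallskip\noindent\emph{Available directions.}
Given the current map $y$, let $B'=\{t:P(y(t))\ge N\}$, which is compact. Define
\[
D=\operatorname{diag}\big(y_v(1-y_v)\big),\qquad
H=D\big(I-A'-K^2\,\nabla P\,\nabla P^T-K^2\,\nabla Q_t\,\nabla Q_t^T\big)D.
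\]
These matrices are Lipschitz functions of $t$.

Let $t\in B'$. The coordinates with $D_{vv}<\tau$ contribute less than $1$ to $P$, so at least $N$ coordinates have $D_{vv}\ge\tau$. Consider the vectors $\xi$ supported on the latter coordinates for which $D\xi$ is orthogonal to $\mathbf1$, to $\nabla P$, to $\nabla Q_t$, and to all eigenvectors of $A$ with eigenvalue greater than $\lambda$. They form a subspace of dimension at least $N-r-3=m+1$. On this subspace,
\[
\xi^TH\xi\ge\tfrac12|D\xi|^2\ge2\gamma|\xi|^2 .
\]
Hence the positive part $M(t)=(H(t)-\gamma I)_+$ has at least $m+1$ eigenvalues that are at least $\gamma$. The map $M$ is Lipschitz, since taking the positive part is the nearest-point projection onto the positive semidefinite cone.

\smallskip\noindent\emph{A continuous choice of direction.}
There is a single vector $p\in\R^V$ with $M(t)p\ne0$ for all $t\in B'$. To see this, cover $B'$ by $O(\varepsilon^{-m})$ balls of radius $\varepsilon$ with centers $t_i\in B'$. If $|p|\le1$ and $M(t)p=0$ for some $t\in B'$, then $|M(t_i)p|=O(\varepsilon)$ for some $i$. For each $i$, this confines $m+1$ orthogonal coordinates of $p$ to intervals of length $O(\varepsilon)$. So the bad vectors in the unit ball have volume $O(\varepsilon^{-m}\varepsilon^{m+1})$. Letting $\varepsilon\to0$ shows that they form a null set.

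On $B'$, put $\xi=Mp/|Mp|$ and $e=D\xi$. These maps are Lipschitz, because $|Mp|$ is bounded below on $B'$. The unit vector $\xi$ lies in the span of the eigenvectors of $H$ with eigenvalue greater than $\gamma$, so $\xi^TH\xi\ge\gamma$. Since $|e|\le1$ and $A'$ is positive semidefinite, this gives
\begin{equation}\label{dir}
e^T(I-A')e\ge\gamma,\qquad |\ip{\nabla P}{e}|\le\frac1K,\qquad|\ip{\nabla Q_t}{e}|\le\frac1K .
\end{equation}

\smallskip\noindent\emph{The update.}
Let $\chi=\min\{1,(P(y)-N)_+\}$. Replace $y$ by $y^+=y+\chi e$ on $B'$, and leave it unchanged elsewhere. The new map is Lipschitz, because $\chi$ is Lipschitz and vanishes outside $B'$. It stays in the cube, because $|e_v|\le y_v(1-y_v)$. By \eqref{expand} and \eqref{dir},
\begin{equation}\label{step}
P(y^+)\le P(y)+\frac1K,\qquad Q_t(y^+)\le Q_t(y)+\frac1K-\gamma\chi^2 .
\end{equation}

\smallskip\noindent\emph{The final weights.}
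Fix $t$. Initially $Q_t\le r$, and always $Q_t\ge0$. Since $K\gamma>r+1$, \eqref{step} shows that $\chi(t)<1$ in at least one of the $K$ updates. At that moment $P<N+1$. Thus the final vector $y=y(t)$ satisfies
\[
P(y)<N+2,\qquad Q_t(y)\le r+1 .
\]
By the first bound, at most $N+1$ coordinates lie in $[\eta,1-\eta]$. By the second,
\[
(y-s)^TA(y-s)\le2\lambda(r+1)\le4\lambda r,\qquad
\sum_v y_v\le r+\sqrt{r(r+1)}<2r+1 .
\]
In particular, at most $2r+1$ coordinates exceed $1-\eta$. Now set $w_v=(y_v-\eta)_+$. At most $N+2r+2=m+3r+6$ coordinates of $w$ are nonzero, which is (i). Statement (ii) follows from \eqref{eta} and the triangle inequality.
\end{proof}

\section{General Continuous Sampling}

We now prove Theorem~\ref{main}. Let $f$ map $S^{n-1}$ into a finite polyhedron of dimension at most $m$, and put $B=f(S^{n-1})$. Assume \eqref{hyp}, and suppose that no sampling class contains $k$ orthonormal vectors. By compactness there is $\delta>0$ such that no ball of radius $\delta$ contains the images of $k$ orthonormal vectors. Set
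\[
L=2k,\qquad \alpha=\min\{\tfrac13,\ 2m^{-1/(7k)}\},\qquad b=\alpha^{-2k}.
\]

\subsection*{Choosing the pools}

We construct disjoint finite index sets $V_1,\dots,V_L$. Each index $v$ carries a unit vector $x_v$ and Lipschitz functions $\mu_v,u_v:B\to[0,1]$. For each $j$ we require the following.
\begin{enumerate}
\item[(a)] $\sum_{v\in V_j}\mu_v=1$, and $u_v=1$ wherever $\mu_v>0$.
\item[(b)] At each point, at most $m+1$ of the functions $u_v$, $v\in V_j$, are nonzero.
\item[(c)] The set $O_v=\{t\in B:\mu_v(t)>0\}$ contains $f(x_v)$ and has diameter less than $\delta$.
\end{enumerate}

Functions satisfying (a) and (b), with the sets $O_v$ as small as we wish, are obtained as follows. Let $\varphi_v$ be the barycentric coordinates of a fine triangulation of the polyhedron, and put
\[
u_v=\min\{1,2(m+1)\varphi_v\},\qquad
\mu_v=\frac{\big(\varphi_v-\frac1{2(m+1)}\big)_+}{\sum_{v'}\big(\varphi_{v'}-\frac1{2(m+1)}\big)_+}.
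\]
The denominator is at least $1/2$. Discard the indices for which $O_v$ is empty.

Suppose that $V_1,\dots,V_j$ have been constructed. For $t\in B$, let $v_1,\dots,v_j$ be independent random indices, where $v_i$ has the distribution $(\mu_v(t))_{v\in V_i}$. For $J\subseteq[j]=\{1,\dots,j\}$, let $I_J$ be the indicator that the family $(x_{v_i})_{i\in J}$ is orthonormal, with $I_\emptyset=1$. For $z\in S^{n-1}$, define
\[
Z_j(t)=\sum_{J\subseteq[j]}b^{|J|}\,\E I_J,\qquad
Z_j(t;z)=\sum_{J\subseteq[j]}b^{|J|}\,\E\Big[I_J\prod_{i\in J}\mathbf 1\{x_{v_i}\perp z\}\Big].
\]
Thus $Z_j$ is a weighted count of orthonormal subsets, and $Z_j(\,\cdot\,;z)$ counts those that $z$ extends. We have $Z_0=1$ and $Z_j\ge1$.

As $z$ varies, $Z_j(\,\cdot\,;z)$ runs through finitely many continuous functions. We may therefore take the triangulation for $V_{j+1}$ so fine that each of them varies by at most $1/(2b)$ on each new set $O_v$, and that these sets have diameter less than $\delta$. Choose $x_v\in f^{-1}(O_v)$ so that $Z_j(f(x_v);x_v)$ is within $1/(2b)$ of the supremum of $Z_j(f(x);x)$ over $x\in f^{-1}(O_v)$.

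If $t=f(z)$ lies in $O_v$, this choice gives $Z_j(t;x_v)\ge Z_j(t;z)-1/b$. Separating the sets $J$ that contain $j+1$, we obtain
\begin{equation}\label{greedy}
Z_{j+1}(t)=Z_j(t)+b\sum_{v\in V_{j+1}}\mu_v(t)\,Z_j(t;x_v)\ \ge\ b\,Z_j(t;z)
\qquad\text{whenever }f(z)=t .
\end{equation}
This completes the construction of the pools.

By (c) and the choice of $\delta$, we have $I_J=0$ almost surely when $|J|\ge k$. Consequently,
\begin{equation}\label{upper}
Z_L(t)\le2^Lb^{k-1}=4^kb^{k-1}\qquad\text{for all }t\in B .
\end{equation}

\subsection*{Thinning the pools}

Let $V=V_1\cup\dots\cup V_L$. For a map $w:B\to[0,1]^V$, put
\[
Z_j^w(t)=\sum_{J\subseteq[j]}b^{|J|}\,\E\Big[I_J\prod_{i\in J}w_{v_i}(t)\Big].
\]

\begin{lemma}\label{thin}
There is a continuous $w:B\to[0,1]^V$ such that, for every $t$, fewer than $n$ coordinates of $w(t)$ are nonzero and $Z_j^w(t)\ge\alpha^kZ_j(t)$ for $0\le j\le L$.
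\end{lemma}

\begin{proof}
If $\alpha=1/3$, then $m^{-1/(7k)}\ge1/6$. Take $w=u$. By (a), $Z_j^w=Z_j$. By (b), the number of nonzero coordinates is at most
\[
L(m+1)\le4km\le24k\,m^{1-1/(7k)}<n .
\]

Now assume $\alpha=2m^{-1/(7k)}<1/3$. Put
\[
s=\alpha u,\qquad\rho=\lceil\alpha Lm\rceil,\qquad r=2\rho .
\]
By (b), $\sum_vs_v\le\alpha L(m+1)\le r$. By (a), $s_{v_i}=\alpha$ almost surely. Since only sets with $|J|\le k-1$ contribute,
\begin{equation}\label{start}
Z_j^s\ge\alpha^{k-1}Z_j\ge3\alpha^kZ_j .
\end{equation}

\smallskip\noindent\emph{The quadratic form.}
Write $\E_i$ for expectation over $v_i$ alone. For $1\le i\le j\le L$ and $\Delta\in\R^V$, define
\[
q_{ij}(\Delta)=\frac1{Z_j}\sum_{J\subseteq[j],\ J\ni i}b^{|J|-1}\,\E\Big[\big(\E_i[I_J\,\Delta_{v_i}]\big)^2\Big].
\]
Let $A(t)$ be the matrix of the form $\sum_{i\le j}q_{ij}$. It is positive semidefinite. It is Lipschitz in $t$, because its entries are sums of polynomials in the $\mu_v$ divided by the functions $Z_j\ge1$.

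We use two facts:
\begin{equation}\label{facts}
I_J\le I_{J\setminus\{i\}},\qquad
\sum_{J\subseteq[j],\ J\ni i}b^{|J|-1}\,\E I_{J\setminus\{i\}}\le Z_j .
\end{equation}
They show that the coefficient of $\Delta_v^2$ in $q_{ij}$ is at most $\mu_v^2$ for $v\in V_i$. It is zero for the other indices. Hence $A_{vv}\le L\mu_v^2$.

Since $\sum_{v\in V}\mu_v=L$, at most $\rho$ indices have $\mu_v>L/\rho$. The principal submatrix on the remaining indices has trace at most $L^3/\rho$. So it has at most $\rho$ eigenvalues greater than $\lambda=L^3/\rho^2$. By interlacing, $A$ has at most $r=2\rho$ such eigenvalues.

Lemma~\ref{round} therefore gives a continuous $w$ for which $\Delta=w-s$ satisfies
\begin{equation}\label{err}
\Delta^TA\Delta\le\frac{10L^3}{\rho}\le\frac{10L^2}{\alpha m}.
\end{equation}
The number of nonzero coordinates of $w$ is at most
\[
m+6\rho+6<m+24k\,m^{1-1/(7k)}+12\le m+30k\,m^{1-1/(7k)}\le n .
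\]

\smallskip\noindent\emph{Comparing the counts.}
Replacing one factor at a time gives, almost surely,
\[
\prod_{i\in J}w_{v_i}-\alpha^{|J|}=\sum_{i\in J}c_{J,i}\,\Delta_{v_i},
\qquad
c_{J,i}=\alpha^{|\{l\in J:\,l>i\}|}\prod_{l\in J,\ l<i}w_{v_l}.
\]
Each $c_{J,i}$ lies in $[0,1]$ and does not depend on $v_i$. Also, $\E_i[I_J\Delta_{v_i}]$ vanishes unless $I_{J\setminus\{i\}}=1$. The Cauchy--Schwarz inequality and \eqref{facts} now yield
\begin{align*}
|Z_j^w-Z_j^s|
&\le b\sum_{i\le j}\ \sum_{J\subseteq[j],\ J\ni i}b^{|J|-1}\,
\E\Big[I_{J\setminus\{i\}}\,\big|\E_i[I_J\Delta_{v_i}]\big|\Big]\\
&\le bZ_j\sum_{i\le j}\sqrt{q_{ij}(\Delta)}
\ \le\ bZ_j\sqrt{L\,\Delta^TA\Delta}
\ \le\ bZ_j\sqrt{\frac{80k^3}{\alpha m}},
\end{align*}
where the last step uses \eqref{err}. Since $6k+1\le7k$, we have
\[
m\alpha^{6k+1}\ge2^{6k+1}\ge80k^3 .
\]
So the error is at most $b\alpha^{3k}Z_j=\alpha^kZ_j$. Together with \eqref{start}, this proves the lemma.
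\end{proof}

\subsection*{Finding the common sample}

Apply Lemma~\ref{degree} with $c_v=w_v\circ f$. It gives $z\in S^{n-1}$ that is orthogonal to every $x_v$ with $w_v(t)>0$, where $t=f(z)$. As the weights are at most $1$, we have $Z_j(t;z)\ge Z_j^w(t)$ for all $j$. By \eqref{greedy} and Lemma~\ref{thin},
\[
Z_{j+1}(t)\ge b\alpha^kZ_j(t)=\alpha^{-k}Z_j(t),\qquad0\le j<L .
\]
Thus $Z_L(t)\ge\alpha^{-2k^2}=b^k$. Comparison with \eqref{upper} gives $b\le4^k$. But $b=\alpha^{-2k}\ge9^k$. This contradiction proves Theorem~\ref{main}. \qed

\section{Sampling for $1$-sparse Signals}

We return to sampling in an unknown basis. First suppose that the decoder may output a list.

\begin{corollary}
Let $f:S^{n-1}\to\R^m$ be continuous, with $1\le m\le n$. Suppose that in every orthonormal basis each spike can be placed, from its samples, in a list of fewer than $k$ candidates. Then
\[
m>n-30k\,n^{1-1/(7k)} .
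\]
\end{corollary}

\begin{proof}
No class contains $k$ orthonormal vectors, so \eqref{hyp} fails. Now use $m\le n$.
\end{proof}

Next suppose that the decoder outputs one candidate and may be wrong. The largest number of spikes of $\Psi$ that it can recover is the number of distinct values that $f$ takes on $\Psi$. Let $D(n,m)$ be this number for the best continuous sampler $f:S^{n-1}\to\R^m$ in its worst basis.

\begin{corollary}\label{distinct}
There is an absolute constant $C$ such that, for $n\ge3$ and $1\le m\le n$,
\[
m\ \le\ D(n,m)\ \le\ m+C\,\frac{n\log\log n}{\log n}.
\]
The lower bound is achieved by every linear sampler of rank $m$.
\end{corollary}

\begin{proof}
Under a linear map of rank $m$, the images of a basis span $\R^m$. So at least $m$ of them are distinct.

For the upper bound, fix $f$ and $k\ge2$, and build a basis in groups. As long as the orthogonal complement of the vectors already chosen has dimension at least $m+30k\,m^{1-1/(7k)}$, Theorem~\ref{main} finds in it $k$ more orthonormal vectors with a common sample. When this stops, complete the basis arbitrarily. On this basis $f$ takes at most
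\[
\frac nk+m+30k\,n^{1-1/(7k)}
\]
distinct values. For large $n$, take $k=\lfloor\log n/(21\log\log n)\rfloor$, so that $n^{-1/(7k)}\le(\log n)^{-3}$. Bounded $n$ is covered by enlarging $C$.
\end{proof}

Thus the fraction of spikes that can be guaranteed in every basis is the sampling ratio $m/n$, up to $o(1)$, and linear sampling already achieves it.

Because Theorem~\ref{main} allows general targets, it also applies to samplers with finitely many outputs, through the closures of their classes.

\begin{corollary}
Let finitely many closed sets cover $S^{n-1}$, none of which contains $k$ orthonormal vectors. Then some point lies in more than $n-30k\,n^{1-1/(7k)}$ of them.
\end{corollary}

\begin{proof}
Let $p$ be the largest number of sets with a common point. We may assume $p\le n$. By compactness, the sets can be enlarged to open sets that have no new intersections and still contain no $k$ orthonormal vectors. A subordinate partition of unity maps the sphere into the nerve, whose dimension is less than $p$. Each fiber of this map lies in one of the open sets. So \eqref{hyp} fails with $m=p$.
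\end{proof}

In sampling terms, a quantizer with bounded list size that tolerates small noise has a signal near which $n-o(n)$ different outputs occur.

The theorem also extends to regular simplices. For $0\le c<1$, restrict $f$ to the sphere $\{\sqrt c\,e_n+\sqrt{1-c}\,y:\ y\in S^{n-2}\}$. At the cost of one dimension in \eqref{hyp}, this gives $k$ unit vectors with a common sample and all pairwise inner products equal to $c$.

\section{Conclusions}

We have shown that Knaster's bound for orthonormal frames is asymptotically correct for every fixed number of vectors. As a result, continuous deterministic sampling in an unknown basis permits no compression to first order, even when lists or a small fraction of errors are allowed. The sampling must be nonadaptive for this to hold, since $O(\log n)$ adaptively chosen continuous measurements can approximate any vector \cite{KNU}.

We have not proved the exact threshold \eqref{linear}, and our error term is small only when $k$ is at most of order $\log m/\log\log m$. For complex signals, restricting a sampler with $m$ complex outputs to $\R^n$ gives our bounds with $2m$ in place of $m$. We do not know whether this factor of two can be removed.

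\end{document}
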